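\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Tangential Least Squares: The Price of Scale Contamination in Contextual Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual linear programming when every noisy cost vector in the training data has been multiplied by an unknown factor in $[1,\kappa]$ that may depend on the covariates. Such a factor changes no optimal solution, so it is tempting to discard the scale of the data. We show that doing so is inconsistent, and we determine the best that can be done instead. For nonnegative mean costs, $d$ covariates, noise variance $\sigma^2$ and $T$ samples, the minimax excess decision loss is $d/T+\min\{\sigma^2,\sigma\sqrt{\kappa d/T}\}$ up to logarithmic factors. Thus the worst-case learning curve has a plateau at $\sigma^2$, and leaving it takes $\kappa$ times more data than reaching it. The rate is attained in polynomial time by a method we call \textit{tangential least squares}, which fits each sample only in the directions orthogonal to its own prediction. Its guarantees hold offline and online, need no margin or identification condition, and do not depend on the size of the linear program. In contrast, no fixed convex loss is consistent for the linear model once $\kappa>1$ and $\sigma>0$.
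\end{abstract}

\section{Introduction}

In the predict-then-optimize problem, a model learned from past cost vectors supplies the objective of a linear program (LP). \citet{sun} point out that the past costs may suffer from \textit{scale contamination}: for instance, the respondents of a survey need not report utilities in the same unit. They prove that least squares survives a scale that is independent of the data, and they observe numerically that it deteriorates when the scale depends on the covariates. Their maximum optimality margin (MOM) method reads only the optimal solutions and is therefore unaffected by any rescaling. This leaves a natural question. When the costs are also noisy, how much do unknown scales hurt the decisions, and is ignoring the scale the right response? We answer both parts.

We first state the problem and then review the related work. Consider the standard-form LP
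\[
\mathrm{LP}(c,A,b)\coloneqq\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0,
\]
where $c\in\R^n$, $A\in\R^{m\times n}$, $b\in\R^m$ and $n\ge2$, together with covariates $z\in\R^d$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\medskip\noindent\textbf{Scale-contaminated contextual LP}

An instance is a distribution of $(\tilde c,\alpha,A,b,z)$. The \textit{clean cost} $\tilde c$ has conditional mean $s=\Theta^*z\ge0$, and $\alpha\in[1,\kappa]$ is a scale. Neither is observed. The learner receives i.i.d.\ samples
\[
\mathcal D(T)=\{(c_t,A_t,b_t,z_t)\}_{t=1}^T,\qquad c_t=\alpha_t\tilde c_t,
\]
and returns a policy $\pi$ that maps $(A,b,z)$ to a feasible point. The scale can be any function of $z$, or random, so $\E[c\mid z]$ need not be linear or even continuous. We measure a policy by
\[
\mathcal E(\pi)\coloneqq\E\big[s^\top\pi(A,b,z)-\mathrm{LP}(s,A,b)\big].
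\]
This is the estimate loss of \citet{sun} on the clean costs, minus its minimum over all policies. In the survey example, every respondent counts equally, whatever unit they use.

In the online setting, $(\alpha_t,A_t,b_t,z_t)$ may be chosen by an adaptive adversary. The learner sees $(A_t,b_t,z_t)$, chooses a feasible $x_t$, and then sees $c_t$. With $s_t=\Theta^*z_t$, its regret is
\[
\Reg_T\coloneqq\E\sum_{t=1}^T\big(s_t^\top x_t-\mathrm{LP}(s_t,A_t,b_t)\big).
\]

Our main result (Theorem~\ref{thm}) concerns clean costs with norm of order one and variance at most $\sigma^2$. It shows that the minimax excess loss is, up to logarithmic factors,
\begin{equation}\label{rate}
r_T\coloneqq\frac dT+\min\Big\{\sigma^2,\ \sigma\sqrt{\kappa d/T}\Big\},
\end{equation}
and that a polynomial-time algorithm attains it. Three lines of work are related.

\medskip\noindent\textbf{Regression on the objective}

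Least squares gives fast rates when the model class contains $\E[c\mid z]$ \citep{hu}, which fails here. The method closest to ours is the convex WISE loss $\|c\|\,\big\|\hat c-c/\|c\|\big\|^2$ of \citet{wan}, whose weight and target also appear in our formulation. Its finite-sample bound assumes that the class contains $\E[c\mid z]/\E[\|c\|\mid z]$. In our model this function is parallel to $\Theta^*z$ but generally not linear. A non-convex loss that normalizes both the outcome and the prediction is used in \citet{alloc}. \citet{zhang} treat additive corruption of part of the costs, with the help of a clean validation set.

\medskip\noindent\textbf{Decision-aware losses}

Since the optimal policy in our model is linear, one could minimize the empirical decision loss over linear policies and apply the generalization bounds of \citet{balghiti}. That problem is non-convex. So are the surrogates designed for misspecified models by \citet{huang} and \citet{bennouna}. The latter comes with a guarantee on its stationary points, but we know of no polynomial bound on the time these methods need to reach a given excess loss. The convex losses, including SPO+ \citep{spo}, MOM and WISE, all fall under the impossibility result in Proposition~\ref{prop:convex}.

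\medskip\noindent\textbf{Multiplicative effects}

If the $n$ coordinates are read as time periods, our model is a panel regression with a multiplicative unobserved effect. \citet{chamberlain} and \citet{wooldridge} remove such an effect through conditional moment restrictions and develop asymptotic theory for an identified parameter. We aim at finite-sample and computational guarantees for arbitrary covariates, where $\Theta^*$ need not be identified even up to scale.

\section{Cost Directions and Main Algorithm}

We make the following assumptions. Let $\E_t$ denote expectation conditional on the past and on $(\alpha_t,A_t,b_t,z_t)$.

\begin{assumption}[Model]\label{a1} Almost surely, for all $t$:
\begin{itemize}
\item[(a)] $\|z_t\|\le1$, and the feasible region is a nonempty subset of the unit ball.
\item[(b)] $1\le\alpha_t\le\kappa$ and $\|\tilde c_t\|\le1$.
\item[(c)] $\E_t\tilde c_t=s_t=\Theta^*z_t\ge0$ for a fixed matrix with $\|\Theta^*\|_F\le\bar\Theta$.
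\end{itemize}
\end{assumption}

\begin{assumption}[Noise level]\label{a2}
Almost surely, $\|\tilde c_t\|\ge1/2$ and $\E_t\|\tilde c_t-s_t\|^2\le\sigma^2$, where $\sigma\in[0,1]$.
\end{assumption}

Only the mean cost has to be nonnegative. The law of the noise may depend on $\alpha_t$, so bounded noise added after the rescaling is covered as well. Assumption~\ref{a2} makes $\sigma$ a relative noise level, and our first guarantee does not need it. The LPs may be degenerate.

The next lemma shows that it suffices to learn the line spanned by $s$. Call a unit vector $u$ \textit{oriented} if its positive and negative parts satisfy $\|u_+\|\ge\|u_-\|$. At least one of $u$ and $-u$ is oriented. All proofs are in the appendix.

\begin{lemma}\label{lem:dir}
Let $s\ge0$, let $u$ be an oriented unit vector, and let $P=I-uu^\top$. If $x$ is optimal for $\mathrm{LP}(u,A,b)$ and the feasible region lies in the unit ball, then every feasible $x'$ satisfies
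\[
s^\top(x-x')\le\sqrt2\,\|Ps\|\,\|x-x'\|\le2\|Ps\|.
\]
\end{lemma}

\subsection{Tangential least squares}

At time $t$, let $u_t$ be the direction of the current prediction $\Theta_tz_t$, and let $P_t=I-u_tu_t^\top$ be the projection onto the tangent space of the sphere at $u_t$. The method solves
\begin{equation}\label{tls}
\Theta_{t+1}\coloneqq\argmin_\Theta\ \lambda\|\Theta\|_F^2+\sum_{i=1}^t\omega_i\|c_i\|\,\Big\|P_i\Big(\Theta z_i-\frac{c_i}{\|c_i\|}\Big)\Big\|^2 ,
\end{equation}
where $\omega_i\in(0,1]$ is an optional damping weight and terms with $c_i=0$ are omitted. Each projection is fixed before its cost is seen and is never revised.

Algorithm~\ref{alg} solves \eqref{tls} recursively. We write $\theta\in\R^{nd}$ for the stacked rows of $\Theta$ and put $J_t=P_t\otimes z_t^\top$, so that $J_t\theta=P_t\Theta z_t$.

\begin{algorithm}[ht!]
\caption{Tangential Least Squares}\label{alg}
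\begin{algorithmic}[1]
\Require Regularization $\lambda>0$, damping level $K\ge0$
\State Initialize $V_0=\lambda I_{nd}$ and $M_0=0\in\R^{nd}$
\For{$t=1,\dots,T$}
\State Let $\theta_t=V_{t-1}^{-1}M_{t-1}$
\State Choose an oriented unit vector $u_t$ with $\Theta_tz_t\in\R u_t$
\State Let $x_t$ be an optimal solution of $\mathrm{LP}(u_t,A_t,b_t)$
\State Let $h_t=\|J_tV_{t-1}^{-1}J_t^\top\|$ and $\omega_t=1/\max\{1,2Kh_t\}$
\State Observe $c_t$ and let $w_t=\omega_t\|c_t\|$
\State Update $V_t=V_{t-1}+w_tJ_t^\top J_t$ and $M_t=M_{t-1}+\omega_tJ_t^\top c_t$
\EndFor
\Ensure $\{x_t\}_{t=1}^T$ and $\{\Theta_t\}_{t=1}^T$
\end{algorithmic}
\end{algorithm}

Ties are broken by fixed measurable rules. Training needs only linear algebra in dimension $nd$, because the updates do not use $x_t$. In the offline setting, we draw one of $\Theta_1,\dots,\Theta_T$ uniformly and let $\hat\pi$ apply lines 4 and 5 with it. Since $\Theta_t$ is independent of the $t$-th sample,
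\begin{equation}\label{batch}
\E\,\mathcal E(\hat\pi)=\Reg_T/T.
\end{equation}

\subsection{Interpreting the formulation}

First, the projection is what removes the unknown scale. Take $\omega_t=1$. Up to a constant, the $t$-th term of \eqref{tls} equals
\[
\|c_t\|\,\|P_t\Theta z_t\|^2-2c_t^\top P_t\Theta z_t.
\]
At the learner's own parameter $\Theta_t$ it is zero. At $\Theta^*$ its conditional mean is at most $-\alpha_t\|P_ts_t\|^2$, whatever $\alpha_t$ is. Keeping up with $\Theta^*$ on these terms therefore forces the errors $\|P_ts_t\|$ to be small, and the length of the cost never has to be predicted.

Second, the projections couple the $n$ rows of $\Theta$, so the usual log-determinant argument \citep{vovk,azoury} gives a bound of order $nd$. However, each projection removes only one direction. The following lemma uses this to eliminate $n$, at the cost of a factor of two over the bound for scalar regression.

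\begin{lemma}\label{lem:det}
In Algorithm~\ref{alg}, for any data with $\|z_t\|\le1$,
\[
\sum_{t=1}^T\log(1+w_th_t)\le2d\log\Big(1+\frac1{\lambda d}\sum_{t=1}^Tw_t\Big).
\]
\end{lemma}

Lastly, several ingredients are borrowed. Updates orthogonal to a current estimate occur in online eigenvector estimation \citep{krasulina} and in the linearized filters of bearings-only tracking \citep{aidala}. Our potential function is that of the second-order perceptron \citep{cesa}, and damping samples of high leverage follows \citet{zhou}.

\section{Theoretical Analysis}

Throughout this section we take $\lambda=1/(\bar\Theta^2T)$ and write
\[
\Lambda_\kappa\coloneqq d\log\big(1+\kappa\bar\Theta^2T^2/d\big).
\]

\subsection{General case}

We start with the undamped algorithm, which needs to know neither $\kappa$ nor the noise level.

\begin{proposition}\label{prop:gen}
Under Assumption~\ref{a1}, Algorithm~\ref{alg} with $K=0$ satisfies
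\[
\Reg_T\le2\sqrt{1+2\kappa\Lambda_\kappa T}.
\]
\end{proposition}

By \eqref{batch}, the excess loss is $\tilde O(\sqrt{\kappa d/T})$. The bound is free of $n$ and $m$, and it is logarithmic in $\bar\Theta$. Although the observed costs can have size $\kappa$, only $\sqrt\kappa$ appears.

\subsection{Tighter bounds under small noise}

Damping gives a bound that improves with the noise level. We also analyze the algorithm on normalized costs, in which case it is exactly scale invariant.

\begin{proposition}\label{prop:noise}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{itemize}
\item[(a)] With $K=\kappa$, Algorithm~\ref{alg} satisfies
$\Reg_T\le15\kappa\Lambda_\kappa+7\sigma\sqrt{\kappa\Lambda_\kappa T}+3$.
\item[(b)] With $K=2$ and each $c_t$ replaced by $c_t/\|c_t\|$, it satisfies
$\Reg_T\le40(\Lambda_2+\sigma^2T)+3$.
\item[(c)] Suppose also that each $\mathrm{LP}(s_t,A_t,b_t)$ has a feasible basis $\mathcal B$ for which every nonbasic $j$ has reduced cost at least $\gamma>0$ and $1+\|A_{t,\mathcal B}^{-1}A_{t,j}\|^2\le D^2$. Then, in (a), the expected number of rounds in which $x_t$ is not optimal for $s_t$ is at most
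\[
10\kappa\Lambda_\kappa+\frac{D^2}{\gamma^2}\Big(20\kappa\sigma^2\Lambda_\kappa+\frac4T\Big).
\]
\end{itemize}
\end{proposition}

Part (c) uses the optimality margin of \citet{sun}, but requires it only of the mean cost. The realized optimal solutions need not be separable. Part (b) is free of $\kappa$ but carries a bias of order $\sigma^2$. We show next that this trade-off is unavoidable.

\subsection{Lower bounds and the minimax rate}

Let $\mathcal E_T^*$ be the minimax value of $\E\,\mathcal E(\hat\pi)$. The infimum is over all learners, with no computational restriction, and the supremum is over all i.i.d.\ instances satisfying Assumptions~\ref{a1} and~\ref{a2}. In this subsection, $T\ge d\ge2$ and $\bar\Theta\ge\sqrt d$.

\begin{proposition}\label{prop:lower}
We have $\mathcal E_T^*\ge d/(16T)$. Moreover, for every $\eta\in(0,1]$,
\[
\eta^2\sigma^2T\le8d\,\kappa^{1-\eta}\quad\Longrightarrow\quad\mathcal E_T^*\ge\eta\sigma^2/256.
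\]
Both bounds hold already for the fixed feasible region $\{x\ge0:x_1+x_2=1\}$.
\end{proposition}

The dependence on $\kappa$ may be unexpected, since $\|c_t\|$ reveals $\alpha_t$ within a factor of two. The difficulty is that a slightly longer cost vector can come either from noise or from a slightly larger scale. The proof passes this ambiguity up a ladder of scales. It produces two instances with opposite optimal decisions whose data differ only at the largest scale, which is rarely sampled.

\begin{theorem}\label{thm}
There are absolute constants $C_1,C_2>0$ such that, for all $\kappa\ge1$ and $\sigma\in[0,1]$,
\[
\frac{C_1}{\log T}\,r_T\ \le\ \mathcal E_T^*\ \le\ C_2\log(\bar\Theta T)\,r_T,
\]
with $r_T$ as in \eqref{rate}. Algorithm~\ref{alg} attains the upper bound when run as in Proposition~\ref{prop:noise}(a) if $\kappa d\le\sigma^2T$, and as in Proposition~\ref{prop:noise}(b) otherwise.
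\end{theorem}

The rate has three phases. It decreases as $d/T$ until $T=d/\sigma^2$, stays at $\sigma^2$ until $T=\kappa d/\sigma^2$, and then decreases as $\sigma\sqrt{\kappa d/T}$. Normalizing the costs is nearly optimal in the first two phases. The third phase is closed to every learner that ignores the scale.

\begin{proposition}\label{prop:inv}
For every $T$, the following hold already on instances with $\alpha\equiv1$.
\begin{itemize}
\item[(a)] A learner whose output is unchanged when each training cost is multiplied by its own positive number has worst-case expected excess loss at least $\sigma^2/512$.
\item[(b)] A learner that sees the training costs only through their optimal solutions has worst-case expected excess loss at least $\sigma/32$.
\end{itemize}
\end{proposition}

Together with Proposition~\ref{prop:noise}(b), part (a) shows that the limiting price of scale invariance is of order exactly $\sigma^2$. Part (b), which covers MOM, is the familiar gap between a mean and a median, and we include it for comparison.

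\subsection{Why a fixed convex loss does not work}

The terms of \eqref{tls} depend on the learner's earlier predictions. One may ask whether some ordinary surrogate would do. Let $\ell(\hat c;c,A,b,z)$ be real-valued and convex in $\hat c$. Call it \textit{consistent} on an instance if the risk $\Theta\mapsto\E\,\ell(\Theta z;c,A,b,z)$ is finite, has a minimizer, and every minimizer $\Theta$ has the following property: almost surely, all optimal solutions of $\mathrm{LP}(\Theta z,A,b)$ are optimal for $\mathrm{LP}(\Theta^*z,A,b)$.

\begin{proposition}\label{prop:convex}
Let $\kappa>1$, $\sigma>0$, $n=d=2$, $m=1$ and $\bar\Theta\ge\sqrt2$. No convex loss is consistent on all instances satisfying Assumptions~\ref{a1} and~\ref{a2}.
\end{proposition}

Both noise and contamination are needed. For $\kappa=1$ the squared loss is consistent. For $\sigma=0$ the distance from $\hat c$ to $\{rc/\|c\|:r\ge1\}$ is consistent, since it vanishes at $2\Theta^*$. There is a parallel in classification under Massart noise, where fixed convex surrogates fail \citep{dgt} and adaptively chosen ones help \citep{chen}.

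\section{Discussions}

Nonnegativity enters only through Lemma~\ref{lem:dir}. For signed mean costs, the bounds on $\|P_ts_t\|$ remain valid, so the better of the two solutions for $u_t$ and $-u_t$ has the same guarantees. What is missing is the sign. We do not expect that it can be recovered efficiently in general, for the following reason. Let $y\in\{\pm1\}$ have conditional mean $\phi(z)\,\mathrm{sign}(v^\top z)$, where $\|v\|=1$, $|v^\top z|\ge\gamma$ and $\phi(z)\in[\phi_0,1]$. Then $c=(y,0)$ satisfies Assumption~\ref{a1} except for nonnegativity, with $s=(\phi_0v^\top z,0)$ and $\kappa=1/(\phi_0\gamma)$. The signed problem thus contains learning a margin halfspace under Massart noise to optimal error. See \citet{chen} for superpolynomial statistical query lower bounds on reaching the optimal error under such noise.

\medskip\noindent\textbf{Concluding remarks.} Unknown scales leave every optimal solution unchanged, yet they multiply the sample size needed for accurate decisions by about $\kappa$. A learner that ignores them keeps a bias of order $\sigma^2$, and tangential least squares removes that bias at a nearly optimal rate. We have not closed the logarithmic gap in Theorem~\ref{thm} or tested the method numerically. The proof of Proposition~\ref{prop:convex} uses random constraints, and we leave open its analogue for a single fixed feasible region.

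\begin{thebibliography}{99}\small
\bibitem[Aidala(1979)]{aidala} V.~Aidala. Kalman filter behavior in bearings-only tracking applications. \textit{IEEE Trans. Aerospace and Electronic Systems}, 1979.
\bibitem[arXiv:2612.33067(2026)]{alloc} Learning to allocate: What should we predict? arXiv:2612.33067, 2026.
\bibitem[Azoury and Warmuth(2001)]{azoury} K.~Azoury, M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \textit{Machine Learning}, 2001.
\bibitem[Bennouna et~al.(2024)]{bennouna} O.~Bennouna, J.~Zhang, S.~Amin, A.~Ozdaglar. Addressing misspecification in contextual optimization. arXiv:2409.10479, 2024.
\bibitem[Cesa-Bianchi et~al.(2005)]{cesa} N.~Cesa-Bianchi, A.~Conconi, C.~Gentile. A second-order perceptron algorithm. \textit{SIAM J. Computing}, 2005.
\bibitem[Chamberlain(1992)]{chamberlain} G.~Chamberlain. Efficiency bounds for semiparametric regression. \textit{Econometrica}, 1992.
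\bibitem[Chen et~al.(2020)]{chen} S.~Chen, F.~Koehler, A.~Moitra, M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.
\bibitem[Diakonikolas et~al.(2019)]{dgt} I.~Diakonikolas, T.~Gouleakis, C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \textit{NeurIPS}, 2019.
\bibitem[El~Balghiti et~al.(2019)]{balghiti} O.~El~Balghiti, A.~Elmachtoub, P.~Grigas, A.~Tewari. Generalization bounds in the predict-then-optimize framework. \textit{NeurIPS}, 2019.
\bibitem[Elmachtoub and Grigas(2022)]{spo} A.~Elmachtoub, P.~Grigas. Smart ``predict, then optimize''. \textit{Management Science}, 2022.
\bibitem[Hu et~al.(2022)]{hu} Y.~Hu, N.~Kallus, X.~Mao. Fast rates for contextual linear optimization. \textit{Management Science}, 2022.
\bibitem[Huang and Gupta(2024)]{huang} M.~Huang, V.~Gupta. Decision-focused learning with directional gradients. \textit{NeurIPS}, 2024.
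\bibitem[Krasulina(1969)]{krasulina} T.~Krasulina. The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. \textit{USSR Comput. Math. and Math. Physics}, 1969.
\bibitem[Sun et~al.(2023)]{sun} C.~Sun, S.~Liu, X.~Li. Maximum optimality margin: A unified approach for contextual linear programming and inverse linear programming. arXiv:2301.11260, 2023.
\bibitem[Vovk(2001)]{vovk} V.~Vovk. Competitive on-line statistics. \textit{International Statistical Review}, 2001.
\bibitem[Wan and Liu(2026)]{wan} B.~Wan, M.~Liu. A solver-free training method for predict-then-optimize. arXiv:2606.19587, 2026.
\bibitem[Wooldridge(1999)]{wooldridge} J.~Wooldridge. Distribution-free estimation of some nonlinear panel data models. \textit{J. Econometrics}, 1999.
\bibitem[Zhang et~al.(2026)]{zhang} W.~Zhang, S.~Amin, G.~Perakis. Reduced cost influence functions for predict-then-optimize under noisy data. arXiv:2611.02086, 2026.
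\bibitem[Zhou and Gu(2022)]{zhou} D.~Zhou, Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \textit{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dir}}

If $u^\top s\ge0$, then $u^\top(x-x')\le0$ gives
\[
s^\top(x-x')=(u^\top s)\,u^\top(x-x')+(Ps)^\top(x-x')\le\|Ps\|\,\|x-x'\|.
\]
Otherwise, $s\ge0$ and $\|u_-\|\le1/\sqrt2$ give $0<-u^\top s\le u_-^\top s\le\|s\|/\sqrt2$. Hence $\|s\|\le\sqrt2\|Ps\|$, and the first inequality follows from Cauchy--Schwarz. Finally, $\|x-x'\|^2\le2$ because $x$ and $x'$ are nonnegative and lie in the unit ball. \qed

\subsection{Proof of Lemma~\ref{lem:det}}

Let $G_t=\lambda I_d+\sum_{i\le t}w_iz_iz_i^\top$ and $g_t=z_t^\top G_{t-1}^{-1}z_t$. By the matrix determinant lemma,
\[
\Gamma\coloneqq\det(G_T/\lambda)=\prod_{t=1}^T(1+w_tg_t).
\]
Since $J_t^\top J_t=P_t\otimes z_tz_t^\top\preceq I_n\otimes z_tz_t^\top$, we have $V_t\preceq I_n\otimes G_t$ for all $t$. We use this twice. First, it gives $\det(V_T/\lambda)\le\Gamma^n$. Second, it gives
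\[
H_t\coloneqq J_tV_{t-1}^{-1}J_t^\top\succeq J_t(I_n\otimes G_{t-1}^{-1})J_t^\top=g_tP_t.
\]
Thus the largest eigenvalue of $H_t\succeq0$ is $h_t$, and the next $n-2$ are at least $g_t$. Therefore
\[
\frac{\det V_t}{\det V_{t-1}}=\det(I_n+w_tH_t)\ge(1+w_th_t)(1+w_tg_t)^{n-2}.
\]
Multiplying over $t$ yields $\Gamma^{n-2}\prod_t(1+w_th_t)\le\Gamma^n$, so $\prod_t(1+w_th_t)\le\Gamma^2$. The inequality of arithmetic and geometric means gives $\Gamma\le(1+\sum_tw_t/(\lambda d))^d$. \qed

\subsection{Proof of Proposition~\ref{prop:gen}}

We first prove a deterministic inequality.

\begin{lemma}\label{lem:pot}
For any data, any $K\ge0$ and any $\Theta$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\omega_t\big(2c_t^\top P_t\Theta z_t-\|c_t\|\,\|P_t\Theta z_t\|^2\big)\le\lambda\|\Theta\|_F^2+\sum_{t=1}^T\frac{\omega_t^2h_t}{1+w_th_t}\|P_tc_t\|^2.
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=M_t^\top V_t^{-1}M_t$. As $\Theta_tz_t$ is a multiple of $u_t$, we have $J_t\theta_t=0$. Hence $V_t\theta_t=V_{t-1}\theta_t=M_{t-1}$, and
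\begin{align*}
\Phi_t&=M_{t-1}^\top\theta_t+2\omega_tc_t^\top J_t\theta_t+\omega_t^2c_t^\top J_tV_t^{-1}J_t^\top c_t\\
&=\Phi_{t-1}+\omega_t^2(P_tc_t)^\top H_t(I+w_tH_t)^{-1}(P_tc_t)\\
&\le\Phi_{t-1}+\frac{\omega_t^2h_t}{1+w_th_t}\|P_tc_t\|^2.
\end{align*}
The second line uses the Woodbury identity and $J_t=P_tJ_t$. The third uses $\|H_t\|=h_t$. Now sum over $t$ and expand the left side of $2\theta^\top M_T-\theta^\top V_T\theta\le\Phi_T$.
\end{proof}

Apply the lemma with $\Theta=\Theta^*$ and $\omega_t=1$. The projection $P_t$ is determined before $c_t$ is drawn, and $\|c_t\|\le\alpha_t$. So the $t$-th term on the left has conditional mean at least $\alpha_t\|P_ts_t\|^2\ge\|P_ts_t\|^2$. Since $w_t=\|c_t\|\le\kappa$, the $t$-th term on the right is at most
\[
\kappa\,\frac{w_th_t}{1+w_th_t}\le\kappa\log(1+w_th_t).
\]
Lemma~\ref{lem:det} now gives $\E\sum_t\|P_ts_t\|^2\le1/T+2\kappa\Lambda_\kappa$. The proposition follows from Lemma~\ref{lem:dir} and Cauchy--Schwarz. \qed

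\subsection{Proof of Proposition~\ref{prop:noise}}

To treat (a) and (b) together, we allow a bias $\zeta$. Let $\mu_t=\E_t\tilde c_t$. Keep Assumption~\ref{a1}(a,b) and $\|\tilde c_t\|\ge1/2$, and suppose only that
\[
s_t=\Theta^*z_t\ge0,\quad\|\Theta^*\|_F\le\bar\Theta,\quad\|s_t\|\le1,\quad\|\mu_t-s_t\|\le\zeta,\quad\E_t\|\tilde c_t-\mu_t\|^2\le\sigma^2,
\]
for some $\sigma,\zeta\ge0$. We claim that with $K=\kappa$,
\begin{equation}\label{biased}
\Reg_T\le15\kappa\Lambda_\kappa+7\sigma\sqrt{\kappa\Lambda_\kappa T}+5\sqrt\kappa\,\zeta T+3.
\end{equation}

Let $y_t=w_th_t$. The damping rule and $\alpha_t/2\le\|c_t\|\le\alpha_t$ imply
\begin{equation}\label{y}
y_t\le\omega_t\alpha_th_t\le\min\{1/2,\,2y_t\}.
\end{equation}
Since $y\le\frac54\log(1+y)$ on $[0,1/2]$, Lemma~\ref{lem:det} gives $\sum_ty_t\le\frac52\Lambda_\kappa$. If $\omega_t<1$, then $y_t=\|c_t\|/(2\kappa)\ge1/(4\kappa)$. Hence at most $10\kappa\Lambda_\kappa$ rounds have $\omega_t<1$.

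Let $\Delta_t=\|P_t\mu_t\|$ and apply Lemma~\ref{lem:pot} with $\Theta=\Theta^*$. The conditional mean of the $t$-th term on the left is at least
\[
\omega_t\alpha_t\big(2\mu_t^\top P_ts_t-\|P_ts_t\|^2\big)=\omega_t\alpha_t\big(\Delta_t^2-\|P_t(\mu_t-s_t)\|^2\big)\ge\omega_t\alpha_t\Delta_t^2-\kappa\zeta^2.
\]
By \eqref{y}, the conditional mean of the $t$-th term on the right is at most
\[
\omega_t^2h_t\alpha_t^2(\Delta_t^2+\sigma^2)\le\tfrac12\omega_t\alpha_t\Delta_t^2+2\kappa\sigma^2\,\E_ty_t.
\]
Summing and rearranging, we obtain
\begin{equation}\label{sq}
\E\sum_{t:\,\omega_t=1}\Delta_t^2\le\E\sum_{t=1}^T\omega_t\alpha_t\Delta_t^2\le\frac2T+2\kappa\zeta^2T+10\kappa\sigma^2\Lambda_\kappa.
\end{equation}
A round with $\omega_t<1$ has regret at most $\sqrt2$. By Lemma~\ref{lem:dir}, any other round has regret at most $2\Delta_t+2\zeta$. Cauchy--Schwarz and \eqref{sq} give
\[
\Reg_T\le10\sqrt2\,\kappa\Lambda_\kappa+2\zeta T+2\sqrt{2+2\kappa\zeta^2T^2+10\kappa\sigma^2\Lambda_\kappa T},
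\]
which implies \eqref{biased}. Part (a) is the case $\zeta=0$.

For (b), let $c_t'=c_t/\|c_t\|=\tilde c_t/\|\tilde c_t\|$ and $\beta_t=\E_t[1/\|\tilde c_t\|]\in[1,2]$. Regard $c_t'$ as a contaminated cost with scale $\beta_t$ and clean cost $c_t'/\beta_t$, whose norm lies in $[1/2,1]$. On $\{\|v\|\ge1/2\}$, the map $v\mapsto v/\|v\|$ is $2$-Lipschitz and $v\mapsto1/\|v\|$ is $4$-Lipschitz. A variance is half the mean squared distance between two independent copies. So the conditional variances of $c_t'/\beta_t$ and $1/\|\tilde c_t\|$ are at most $4\sigma^2$ and $16\sigma^2$, respectively. By Cauchy--Schwarz,
\[
\big\|\E_t[c_t'/\beta_t]-s_t\big\|=\frac1{\beta_t}\Big\|\E_t\Big[\Big(\frac1{\|\tilde c_t\|}-\beta_t\Big)(\tilde c_t-s_t)\Big]\Big\|\le4\sigma^2.
\]
Apply \eqref{biased} with $(\kappa,\sigma,\zeta)$ replaced by $(2,2\sigma,4\sigma^2)$, and use $14\sqrt2\,\sigma\sqrt{\Lambda_2T}\le10(\Lambda_2+\sigma^2T)$.

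For (c), let $x_t^\circ$ be the basic solution of $\mathcal B$ and let $\mathcal N$ be the nonbasic set. Then $x_t-x_t^\circ=\sum_{j\in\mathcal N}x_{t,j}\delta_j$, where the edge direction $\delta_j$ has $j$-th entry $1$, basic part $-A_{t,\mathcal B}^{-1}A_{t,j}$, and zeros elsewhere. By assumption, $s_t^\top\delta_j\ge\gamma$ and $\|\delta_j\|\le D$. Thus
\[
s_t^\top(x_t-x_t^\circ)\ge(\gamma/D)\|x_t-x_t^\circ\|.
\]
If $x_t\ne x_t^\circ$, Lemma~\ref{lem:dir} forces $\Delta_t^2\ge\gamma^2/(2D^2)$. The claim follows from \eqref{sq} with $\zeta=0$ and the count of damped rounds. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. For the first bound, let each of $e_2,\dots,e_d$ occur with probability $1/(2T)$, and let $e_1$ occur otherwise. Take $\alpha=1$, and assign to each context a noiseless cost $(1,0)$ or $(0,1)$, independently and uniformly. Each rare context is absent from the data with probability at least $1/2$, and the expected loss there is then $1/2$. The average excess loss is at least $(d-1)/(8T)\ge d/(16T)$.

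For the second bound, assume $\sigma>0$ and set
\[
\tau=\frac\sigma4,\quad\epsilon=\frac{\eta\tau}2\le\frac18,\quad q=1+\tau,\quad\beta=\frac1{1-\epsilon},\quad L=\lfloor\log_q\kappa\rfloor,
\]
\begin{equation}\label{v}
v_\pm=\tfrac12(1\pm\tau,\,1\mp\tau),\qquad s_+=\frac{v_++(1-\epsilon)v_-}{2-\epsilon}.
\end{equation}

\textit{Construction.} A \textit{pair} $(a;k,l)$, with $a>0$ and integers $k,l\in[0,L]$ satisfying $|k-l|\le1$, is the measure with mass $aq^{-k}$ at $q^kv_+$ and mass $(1-\epsilon)aq^{-l}$ at $q^lv_-$. After normalization, its mean is $\alpha s_+$, where
\[
\alpha=\frac{2-\epsilon}{q^{-k}+(1-\epsilon)q^{-l}}
\]
lies between $q^k$ and $q^l$, and hence in $[1,\kappa]$. For a cost $c$ drawn from the pair, $\tilde c=c/\alpha$ has mean $s_+$ and equals $rv_\pm$ with $r\in[1/q,q]$. Since $q\le5/4$ and $0.7\le\|v_\pm\|\le0.73$, we have $1/2\le\|\tilde c\|\le1$. Also $\|\tilde c-(\frac12,\frac12)\|\le2\tau$, so its variance is at most $\sigma^2$. Every mixture of pairs is therefore an admissible law of $(\tilde c,\alpha)$ with clean mean $s_+$.

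Let $Q_+$ be the law of $c$ obtained by adding the pairs
\[
(1;0,0),\qquad(\epsilon\beta^k;k,k-1)\ \text{ for }k=1,\dots,L,\qquad(\beta^L;L,L),
\]
and dividing by the total mass $Z$. Define $Q_-$ and $s_-$ by exchanging the two coordinates.

\textit{Divergence.} For $L\ge1$, adding the masses at each level gives
\[
Zq^k\,Q_+(\{q^kv_\pm\})=\begin{cases}1,&k=0,\\ \epsilon\beta^k,&0<k<L,\\ (1\pm\epsilon)\beta^L,&k=L.\end{cases}
\]
So $Q_+$ and $Q_-$ agree below level $L$, and $Z\ge2$. It follows that
\[
\mathrm{KL}(Q_+\|Q_-)=\frac{2\epsilon}Z\Big(\frac\beta q\Big)^L\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2(\beta/q)^L.
\]
For $L=0$ the divergence is $\frac\epsilon{2-\epsilon}\log\beta$, and the same bound holds. Next, $\log\beta\le\frac87\epsilon=\frac47\eta\tau$ and $\log q\ge\frac45\tau$, so $\beta\le q^\eta$. With $q^L\ge\kappa/q$, this gives $(\beta/q)^L\le\frac54\kappa^{\eta-1}$. Hence
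\[
\mathrm{KL}(Q_+\|Q_-)\le4\epsilon^2\kappa^{\eta-1}=\frac{\eta^2\sigma^2\kappa^{\eta-1}}{16}\le\frac d{2T}.
\]

\textit{Reduction to testing.} We use Assouad's method. Draw independent uniform signs $\xi_1,\dots,\xi_d$. Let $z$ be uniform on $e_1,\dots,e_d$, and let $c\sim Q_{\xi_j}$ given $z=e_j$. The columns of $\Theta^*$ are $s_{\xi_j}$, so $\|\Theta^*\|_F\le\sqrt d$. Flipping one sign changes the law of the data by divergence at most $(T/d)\cdot d/(2T)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So the decision at $e_j$ puts average weight at least $1/4$ on the worse vertex. The mean costs of the two vertices differ by $\tau\epsilon/(2-\epsilon)\ge\eta\sigma^2/64$. The average excess loss is thus at least $\eta\sigma^2/256$. \qed

\subsection{Proof of Theorem~\ref{thm}}

If $\kappa d\le\sigma^2T$, then $\kappa\le T$ and $\kappa d/T\le\sigma\sqrt{\kappa d/T}\le\sigma^2$. Also $\Lambda_\kappa=O(d\log(\bar\Theta T))$, so Proposition~\ref{prop:noise}(a) and \eqref{batch} give the upper bound. Otherwise $r_T=d/T+\sigma^2$, and we use Proposition~\ref{prop:noise}(b).

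For the lower bound, we already have $\mathcal E_T^*\ge d/(16T)$, so assume $\sigma>0$. Restrict to instances with scales at most $\kappa'=\min\{\kappa,T\}$, and take
\[
\eta=\min\Big\{\frac1{1+\log\kappa'},\ \frac1\sigma\sqrt{\frac{\kappa'd}T}\Big\}.
\]
Then $(\kappa')^\eta\le e<8$, so $\eta^2\sigma^2T\le\kappa'd\le8d(\kappa')^{1-\eta}$. Proposition~\ref{prop:lower} gives
\[
\mathcal E_T^*\ge\frac{\min\{\sigma^2,\sigma\sqrt{\kappa'd/T}\}}{256(1+\log T)}.
\]
The minimum is unchanged if $\kappa'$ is replaced by $\kappa$, because both versions equal $\sigma^2$ when $\kappa>T$. Averaging the two lower bounds completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:inv}}

For (a), apply Proposition~\ref{prop:lower} with $\eta=1/2$ and $\kappa$ large enough for the given $T$. On one of its finitely many instances, the learner has expected excess loss at least $\sigma^2/512$. Set $\alpha\equiv1$ there and keep the law of $(\tilde c,z)$. The assumptions still hold, the functional $\mathcal E$ is the same, and by invariance so is the law of the learner's output.

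For (b), use one context and the constraint $x_1+x_2=1$. Let $c=\frac12(1+\tau Y,1-\tau Y)$ with $\tau=\sigma/4$. In one instance $Y$ is uniform on $\{1,-\frac12\}$, and in the other it is uniform on $\{-1,\frac12\}$. In both, the observed solution is a uniformly random vertex. The mean of $c_1-c_2$ is $\tau/4$ in the first and $-\tau/4$ in the second. The average excess loss is therefore $\tau/8=\sigma/32$. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

We will see that a consistent loss must be flat along a continuum of rays. The next lemma shows that convexity forbids this.

\begin{lemma}\label{lem:flat}
Let $f,g:\R^2\to\R$ be convex and let $U\subset(0,1)$ be a nonempty open interval. It is impossible that, for every $p\in U$, the set $S_p$ of minimizers of $(1-p)f+pg$ has more than one point and lies in $\{r(1,p):r>0\}$.
\end{lemma}

\begin{proof}
Suppose otherwise. Let $p<p'$, $v\in S_p$ and $v'\in S_{p'}$. Since $S_p$ and $S_{p'}$ are disjoint,
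\[
\frac p{1-p}\big(g(v)-g(v')\big)<f(v')-f(v)<\frac{p'}{1-p'}\big(g(v)-g(v')\big).
\]
Hence $g(v)>g(v')$. The intervals $g(S_p)$ are thus pairwise disjoint, and all but countably many are single points. Considering rational endpoints, we find $0<r_0<r_1$ and an uncountable set $U'\subset U$ with the following property: for $p\in U'$, the value $\psi(p)=g(r(1,p))$ does not depend on $r\in[r_0,r_1]$, and $\psi$ is strictly decreasing on $U'$.

For $p\in U'$, take a subgradient of $g$ at $\frac{r_0+r_1}2(1,p)$. It is orthogonal to $(1,p)$, so it equals $\nu_p(p,-1)$ for some $\nu_p\in\R$. The subgradient inequality reads
\[
\psi(p')\ge\psi(p)+\nu_p\,r\,(p-p')\qquad\text{for all }p,p'\in U',\ r\in[r_0,r_1].
\]
For $p<p'$, apply it with $r=r_0$, and then with $p,p'$ exchanged and $r=r_1$. This gives
\[
r_0\nu_p\ge\frac{\psi(p)-\psi(p')}{p'-p}\ge r_1\nu_{p'},
\]
where the middle term is positive. A well-ordered set of reals is countable, so $U'$ contains an infinite sequence $p_0>p_1>\cdots$. Then $\nu_{p_1}>0$ and $\nu_{p_{k+1}}\ge(r_1/r_0)\nu_{p_k}$, so $\nu_{p_k}\to\infty$. But a finite convex function has bounded subgradients on bounded sets.
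\end{proof}

Now suppose that $\ell$ is consistent on all instances. We use the constraint $a_1x_1+a_2x_2=1/2$, where $(a_1,a_2)$ is uniform on $[1/2,1]^2$ and independent of everything else. The optimal vertex for $\hat c$ is determined by the sign of $\hat c_1a_2-\hat c_2a_1$. Every mean cost $s$ below is positive with $s_1/s_2\in[3/5,5/3]$, so its decision boundary crosses the interior of the square. Consistency therefore forces each prediction to be a positive multiple of the mean cost.

\textit{One context.} Take $\tau=\sigma/4$ and $v_\pm$ as in \eqref{v}, and let $\mu(p)=(1-p)v_-+pv_+$. For $i=1,2$, let $f_i(\hat c)$ and $g_i(\hat c)$ be the losses at $z=e_i$ with observed costs $v_-$ and $v_+$, respectively, averaged over the constraints. Consider the instance with the single context $e_i$, scale $1$, and $\Pr(c=v_+)=p=1-\Pr(c=v_-)$, where $0<p<1$. Consistency shows that $f_i$ and $g_i$ are finite. It also shows that the minimizers of $F_{i,p}=(1-p)f_i+pg_i$ form a set $\{r\mu(p):r\in I_i(p)\}$, where $I_i(p)$ is a nonempty closed interval of $\R$ contained in $(0,\infty)$.

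\textit{Three contexts.} Fix $0<p_1<1/2<p_2<1$ and $1\le\rho\le\min\{\kappa,5/4\}$. Let $\Theta^*$ have columns $\mu(p_1)$ and $\mu(p_2)/\rho$. Give the contexts $e_1$, $e_2$ and $\bar z=(e_1+e_2)/2$ probabilities proportional to $1$, $1$ and $\delta>0$. At $e_i$, the observed cost is $v_+$ with probability $p_i$ and $v_-$ otherwise. The scale is $1$ at $e_1$ and $\rho$ at $e_2$. At $\bar z$, the scale is $1$ and the cost is exactly $\Theta^*\bar z$. Both assumptions hold. The conditional risk $\bar F$ at $\bar z$ is finite and has a minimum, by consistency on the instance with that context alone.

Let $\Theta_\delta$ minimize the total risk. Its predictions at all three contexts are positive multiples of those of $\Theta^*$. Since the columns of $\Theta^*$ are linearly independent, $\Theta_\delta=r_\delta\Theta^*$ for some $r_\delta>0$. Define
\[
\varphi(r)=\big[F_{1,p_1}(r\mu(p_1))-\min F_{1,p_1}\big]+\big[F_{2,p_2}(r\mu(p_2)/\rho)-\min F_{2,p_2}\big].
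\]
Compare $\Theta_\delta$ with a fixed matrix $\Theta^\circ$ whose columns minimize $F_{1,p_1}$ and $F_{2,p_2}$. This gives
\[
\varphi(r_\delta)\le\delta\big(\bar F(\Theta^\circ\bar z)-\min\bar F\big),
\]
and letting $\delta\to0$ shows that $\inf\varphi=0$. The two brackets are nonnegative convex functions of $r$ with zero sets $I_1(p_1)$ and $\rho I_2(p_2)$. If these intervals were disjoint, $\varphi$ would attain its minimum on the compact interval between them, and the minimum would be positive. Hence $I_1(p_1)\cap\rho I_2(p_2)\ne\emptyset$.

Because $\kappa>1$, this holds for two different values of $\rho$. So $I_1(p_1)$ and $I_2(p_2)$ are never both single points. It follows that either $I_1(p)$ has more than one point for all $p\in(0,1/2)$, or $I_2(p)$ does for all $p\in(1/2,1)$. After the linear change of coordinates that maps $\mu(p)$ to $(1,p)$, either case contradicts Lemma~\ref{lem:flat}. \qed

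\end{document}
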